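# SHIFTED SKEW-SYMMETRIC AND GENERAL STENCIL SYSTEMS WITH PIECEWISE LIPSCHITZ COEFFICIENTS: A SOLVER FASTER THAN THE KRYLOV BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expensive part of the symmetric/skew-symmetric splitting preconditioner for saddle point problems is a shifted skew-symmetric solve. We study such systems on uniform grids with mesh size $h$ and $N$ nodes, for a fixed stencil and block size and piecewise Lipschitz coefficients. A multilevel iteration in the shift is shown to require $O(N^{1+\eta}(1+h/\alpha))$ exact arithmetic operations per digit for every $\eta>0$, where $\alpha$ is the shift relative to a bound on the matrix entries. The corresponding Krylov bound is $O(N(1+1/\alpha))$. No assumption is made on the symbol, which may have multiple eigenvalues or be singular at every frequency. As a consequence, every consistent stencil system in this class, whatever its symmetry or type, can be solved at the same cost with $\alpha$ replaced by the smallest nonzero singular value. In particular, all $\ell^2$-stable discretizations of first order systems in the class can be solved in almost linear time. For the steady Oseen equations, the inner solve at a fixed shift takes almost linear time for viscosities down to order $h^2$.

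**Key words.** saddle point problems, shifted skew-symmetric systems, matrix splittings, multilevel methods, wave packets, computational complexity

**AMS subject classifications.** Primary, 65F10, 65N22, 65Y20; Secondary, 65F50, 65T50

## 1. Introduction.

The starting point of this paper is the generalized saddle point problem

$$\begin{bmatrix} A & B^T\\ -B & C\end{bmatrix}\begin{bmatrix}u\\ p\end{bmatrix}=\begin{bmatrix}f\\ -g\end{bmatrix},\tag{1.1}$$

in which $C=C^T$ and $A+A^T$ are positive semidefinite. Benzi and Golub [3], building on [2], proposed to precondition (1.1) by successive solves with the shifted symmetric and skew-symmetric parts of its matrix. The first solve is usually easy. The second is

$$(\alpha I+\mathcal S)\mathbf x=\mathbf b,\qquad \mathcal S=\begin{bmatrix}S&B^T\\-B&O\end{bmatrix},\qquad S=\tfrac12(A-A^T).\tag{1.2}$$

With exact solves, the experiments in [3] on the Oseen equations were insensitive to the viscosity $\nu$. With incomplete factorizations they were not. The authors identified (1.2) as the step that needed further study, and asked whether inexact inner solves can retain robustness in $\nu$.

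We give a fast algorithm for (1.2) on uniform grids. It uses nothing about $\mathcal S$ except skew-symmetry and the regularity of its coefficients, and for this reason it yields a solver for arbitrary stencil matrices with such coefficients.

Fix a dimension $d$, a block size $q$, and a stencil radius $R$. Let $n$ be a power of two, $h=1/n$, $G=(\mathbb Z/n\mathbb Z)^d$, and $N=n^d$. Distances $|\cdot|$ are taken in the periodic maximum norm, and $\|\cdot\|$ is the Euclidean norm. A *stencil matrix* acts on functions $u:G\to\mathbb C^q$ by

$$(\mathcal Au)(x)=\sum_{|k|\le R}\mathcal A_k(x)\,u(x+k),\qquad \mathcal A_k(x)\in\mathbb C^{q\times q}.$$

For $\delta\ge h$, we call $\mathcal A$ *$\delta$-regular* if there is a set $\Sigma\subset G$ such that

- $\|\mathcal A_k(x)\|\le1$ for all $k$ and $x$;
- $\|\mathcal A_k(x)-\mathcal A_k(y)\|\le\delta$ whenever $|x-y|=1$ and $x,y\notin\Sigma$;
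- for every $t\ge1$, at most $\delta tN$ nodes satisfy $\operatorname{dist}(x,\Sigma)<t$.

On $\Sigma$ the coefficients are only required to be bounded. Thus the periodic grid is no restriction on the geometry. A problem on a bounded Lipschitz domain is placed in $G$ and padded with zeros, and $\Sigma$ collects the nodes next to the boundary and to finitely many Lipschitz interfaces. If the coefficients are Lipschitz elsewhere, the suitably scaled matrix is $O(h)$-regular for any local boundary conditions with bounded entries. Staggered differences and finite elements on uniform meshes are covered by grouping the unknowns of a cell or macroelement.

We count exact arithmetic operations, comparisons, square roots, and exponentials at unit cost. The input includes $\delta$ and $\Sigma$.

**THEOREM 1.1.** *For every $\eta>0$ there are a constant $c=c(d,q,R,\eta)$ and a deterministic algorithm with the following property. Given a $\delta$-regular skew-Hermitian stencil matrix $\mathcal S$, a shift $\alpha>0$, a vector $\mathbf b$, and $\varepsilon\in(0,1)$, it computes $\mathbf x$ with $\|\mathbf b-(\alpha I+\mathcal S)\mathbf x\|\le\varepsilon\|\mathbf b\|$ in at most*

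$$c\,N^{1+\eta}\,(1+\delta/\alpha)\log(2/\varepsilon)$$

*operations, set-up included.*

**THEOREM 1.2.** *Let $\mathcal A\ne O$ be any $\delta$-regular stencil matrix, let $\sigma$ be its smallest nonzero singular value, and let $\mathbf b$ be in its range. For every $\eta>0$ and $\varepsilon\in(0,1)$, a vector $\mathbf x$ with $\|\mathbf b-\mathcal A\mathbf x\|\le\varepsilon\|\mathbf b\|$ can be computed deterministically in at most*

$$c(d,q,R,\eta)\,N^{1+\eta}\,(1+\delta/\sigma)\log(2/\varepsilon)$$

*operations. The value of $\sigma$ need not be known.*

Thus the size of the entries, which appears in the condition number, is replaced by their variation from one node to the next. For piecewise Lipschitz coefficients this saves a factor of order $1/h$, up to $N^\eta$, whenever $\sigma\le h$.

A discretized first order system that is stable in $\ell^2$ has $\sigma\ge ch$ after scaling. It can therefore be solved in $O(N^{1+\eta})$ operations per digit, whether it is elliptic, hyperbolic, of mixed type, or of no type at all. Friedrichs systems [18] with uniformly positive definite symmetric part are one example. Saddle point examples are given in section 5.

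Several methods are available for comparison. Lanczos-type methods [10, 24] solve (1.2) in $O(N(1+1/\alpha))$ operations per digit, and the explicit splitting schemes of [8] have the same dependence on $\alpha$. For general matrices accessed only through matrix-vector products, linear dependence on the condition number is unavoidable [15]. Nested dissection [19] with classical elimination costs $O(N^{3/2})$ in two dimensions and $O(N^2)$ in three. Nearly linear bounds are known under structural assumptions, such as spectral equivalence to a separable operator [9] or diagonal dominance [22]. When the condition number is merely polynomially bounded, other structured classes are as hard as general sparse systems [1, 21].

The closest work concerns wave propagation. Wave packets and geometrical optics give fast methods for wave equations in smooth media [13, 14, 23], and wave-ray multigrid [4] and sweeping [17] have been developed for the Helmholtz equation. Chaumont-Frelet, Dolean, and Ingremeau [6] proved that Helmholtz scattering solutions in smooth media are captured by the few wave packets on which the symbol is small; see also [7]. Cotter, Hope-Collins, and Knook [11] used the alternating splitting to pass from a large shift to a small one, with an iteration count proportional to the wave number. We use both of these ideas. The exchange of spatial for frequency resolution between our levels is borrowed from butterfly algorithms [5]. We are not aware of an earlier bound like Theorem 1.2 for general stencil matrices.

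Saddle point problems show what is missing from this picture. If $S=O$ and $B$ is a discrete divergence, the symbol of $\mathcal S$ has order $d+1$ and rank at most two. For $d\ge2$ it is singular at *every* frequency, so retaining the packets on which it is nearly singular saves nothing. We retain instead the packets near which the *inverse of the shifted symbol may vary rapidly*. That inverse is a rational function of bounded degree. This fact alone confines the exceptional frequencies to a thin set, uniformly in the shift and the coefficients.

The iteration is described in section 2. Its accuracy is analyzed in section 3, and its cost in section 4, where both theorems are proved. Section 5 returns to problem (1.1), and section 6 contains concluding remarks.

## 2. A multilevel iteration in the shift.

We begin with two independent lemmas. The first is an inexact version of the continuation in the shift used in [11]. Here and below we use that $\|(\alpha I+K)^{-1}\|\le1/\alpha$ for skew-Hermitian $K$.

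**LEMMA 2.1.** *Let $K^*=-K$, $0<\alpha\le\beta$, and $\|I-(\beta I+K)W\|\le\frac12$. For $\varepsilon\in(0,1)$ there is a matrix $Y$ with $\|I-(\alpha I+K)Y\|\le\varepsilon$ that can be applied using*

$$O\big((\beta/\alpha)\log(2\beta/\alpha)\log(2/\varepsilon)\big)$$

*products with $K$ and $W$ and linear combinations of two vectors.*

*Proof.* Put $\rho=\alpha/\beta$, $E=I-(\beta I+K)W$, $k=\lceil\log_2(4/\rho)\rceil$, and $V=W(I+E+\dots+E^{k-1})$. Then $(\beta I+K)V=I-E^k$, so $\|V\|\le(1+\rho/4)/\beta$. The matrix

$$E_1=I-(\alpha I+K)V=E^k+(\beta-\alpha)V$$

has norm at most $\rho/4+(1-\rho)(1+\rho/4)\le1-\rho/2$. Take $Y=V(I+E_1+\dots+E_1^{j-1})$ with $j=\lceil(2/\rho)\ln(1/\varepsilon)\rceil$. □

The second lemma takes the place of all structural assumptions. Let $s(\xi)=\sum_{|k|\le R}s_ke^{ik\cdot\xi}$ be a $q\times q$ matrix that is skew-Hermitian for all $\xi\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $\alpha>0$. With $z_j=e^{i\xi_j}$, put

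$$\Delta(z)=\det\big[(z_1\cdots z_d)^R(\alpha I+s(\xi))\big],\qquad \Gamma_b(\xi)=\sum_{\gamma\ne0}\frac{|\partial_z^\gamma\Delta(z)|}{\gamma!}\,b^{|\gamma|}.$$

For a multi-index, $|\gamma|$ denotes its order. The polynomial $\Delta$ has degree at most $D=2qR$ in each variable and does not vanish for real $\xi$. Define

$$\mathcal E_b=\{\xi\in\mathbb T^d:\ \Gamma_b(\xi)>\tfrac12|\Delta(z)|\}\quad(0<b\le1),\qquad \mathcal E_b=\mathbb T^d\quad(b>1).$$

These sets increase with $b$, and membership can be tested in $O(1)$ operations. The definition is modeled on Hörmander's description of the distance to the complex zeros of a polynomial [20, Chapter XI].

**LEMMA 2.2.** *With constants depending only on $d,q,R$, and in* (ii) *on $\gamma$, the following hold.*

(i) *The set of points within distance $b$ of a point of $\mathcal E_b$ has measure at most $cb$.*

(ii) *If $\omega\notin\mathcal E_b$ and $|\xi-\omega|\le b$, then $\|\partial_\xi^\gamma(\alpha I+s(\xi))^{-1}\|\le c_\gamma\,\alpha^{-1}b^{-|\gamma|}$.*

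*Proof.* We first show that $\mathcal E_b$ has measure $O(b)$ for $b\le1$. For a nonzero polynomial $P$ in one variable of degree at most $D$, the quotient $P'/P$ is the sum of $1/(z-\zeta)$ over the roots $\zeta$. Hence $|P'|>\lambda|P|$ only within distance $D/\lambda$ of a root, and so only on a subset of the unit circle of measure $O(1/\lambda)$.

Apply this in each variable to each of the finitely many nonzero derivatives of $\Delta$. By Fubini's theorem, outside a subset of $\mathbb T^d$ of measure $O(1/\lambda)$ we have $|\partial_j\partial^\gamma\Delta|\le\lambda|\partial^\gamma\Delta|$ for all $j$ and $\gamma$. At such points $|\partial^\gamma\Delta|\le\lambda^{|\gamma|}|\Delta|$, and thus $\Gamma_b\le(e^{d\lambda b}-1)|\Delta|$. The choice $\lambda=1/(3db)$ makes this less than $|\Delta|/2$.

To prove (i) we may assume $b\le\frac13$. Let $\xi\notin\mathcal E_{3b}$ and $|\xi'-\xi|\le b$, and let $z,z'$ be the corresponding points. Re-expanding the Taylor series of $\Delta$ about $z'$ gives

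$$|\Delta(z')-\Delta(z)|+\Gamma_b(\xi')\le\Gamma_{2b}(\xi)\le\tfrac23\Gamma_{3b}(\xi)\le\tfrac13|\Delta(z)|.$$

Hence $\Gamma_b(\xi')\le\frac12|\Delta(z')|$, that is, $\xi'\notin\mathcal E_b$. The set in (i) is therefore contained in $\mathcal E_{3b}$.

To prove (ii), use Cramer's rule to write $\alpha(\alpha I+s)^{-1}=U/\Delta$, where $U(z)$ is a matrix polynomial of degree at most $D$ in each variable. Let $\Delta_0$ be the value of $|\Delta|$ at $\omega$. On the cube $|\xi-\omega|\le b$ we have

$$\tfrac12\Delta_0\le|\Delta|\le\tfrac32\Delta_0,\qquad\|U\|\le|\Delta|.$$

Represent $U$ and $\Delta$ by Lagrange interpolation in $z$, using $D+1$ equally spaced values of each $\xi_j$ in $[\omega_j-b,\omega_j+b]$. Since $b\le1$, the nodes are separated by at least a constant times $b$. The $\xi$-derivatives of order $|\gamma|$ of the cardinal polynomials are therefore $O(b^{-|\gamma|})$ on the cube, and those of $U$ and $\Delta$ are $O(\Delta_0b^{-|\gamma|})$. The quotient rule gives (ii). □

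**2.1. Levels and wave packets.** Let $\mathcal S$ be as in Theorem 1.1, so that $\|\mathcal S\|\le\Theta:=(2R+1)^d$. Fix a small $\theta>0$ and a power of two $M$ with $n^\theta\le M<2n^\theta$. We use the following conventions through section 4.

- Constants $c$ may depend on $d,q,R,\theta$. The exponent in $M^{O(1)}$ depends only on $d$.
- A quantity is *negligible* if it is $O(n^{-J})$ for every fixed $J$, uniformly in $\mathcal S$, $\Sigma$, and $\delta$.
- The size $n$ exceeds a constant depending on $d,q,R,\theta$. Smaller systems are solved directly.

The shifts are

$$\alpha_\ell=\delta M^{\ell+d+2},\qquad \ell=0,1,\dots,L,$$

where $L$ is the first index with $\alpha_L\ge4\Theta$. Since $\delta\ge1/n$, we have $L\le1/\theta$. Our goal is an approximate inverse of $\alpha_0I+\mathcal S$. If $L=0$, then $\alpha_0^{-1}I$ is one, so assume $L\ge1$. The inequality $\alpha_{L-1}<4\Theta$ then gives

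$$4M^{L+1}\le1/\delta\le n.\tag{2.1}$$

Define the local length scale of level $\ell$ by

$$r_\ell(x)=\min\big\{M^\ell,\ \max\{1,\ M^{-6}\operatorname{dist}(x,\Sigma)\}\big\},$$

with $r_\ell=M^\ell$ if $\Sigma$ is empty. Then

$$|r_\ell(x)-r_\ell(y)|\le M^{-6}|x-y|,\qquad r_{\ell+1}\le Mr_\ell,\qquad r_\ell=\min\{M^\ell,r_j\}\quad(\ell\le j).\tag{2.2}$$

The *cubes of level $\ell$* are the maximal dyadic cubes $Q\subset G$ whose side $m_Q$ is at most $\min_Qr_\ell$. They partition $G$. By maximality and (2.2),

$$m_Q\le r_\ell(x)\le3m_Q\qquad(x\in Q).\tag{2.3}$$

Choose a node $x_Q$ in each cube. By (2.2) and (2.3), cubes of the same level within distance $M^3m_Q$ of $Q$ have sides within a factor of four of $m_Q$. If $m_Q>1$, then $\operatorname{dist}(Q,\Sigma)\ge M^6m_Q$.

Fix a smooth $\psi\ge0$ with compact support in $(-1,1)^d$ that equals one on $[-\frac12,\frac12]^d$. Let $\psi_Q$ be $\psi$ dilated by $m_Q$ and moved to the center of $Q$, and put $w_Q=\psi_Q/(\sum_{Q'}\psi_{Q'}^2)^{1/2}$, the sum being over the cubes of the same level. On the real torus this sum is at least one and has boundedly many nonzero terms at each point. Consequently $|\partial^\gamma w_Q|\le c_\gamma m_Q^{-|\gamma|}$.

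An *index* of level $\ell$ is a triple $a=(Q,\omega,j)$, with $Q$ a cube of that level, $\omega\in(\pi/m_Q)\mathbb Z^d$ modulo $2\pi$, and $1\le j\le q$. We write $x_a=x_Q$, $m_a=m_Q$, and $\omega_a=\omega$. The associated wave packet is

$$\varphi_a(x)=(2m_Q)^{-d/2}\,w_Q(x)\,e^{i\omega\cdot x}\,e_j.$$

There are $2^dqN$ indices on each level. Let $\Phi_\ell u=(\varphi_a^*u)_a$. The support of $w_Q$ lies in a discrete cube of side $2m_Q$, and $\sum w_Q^2=1$. Parseval's identity on each such cube therefore gives

$$\Phi_\ell^*\Phi_\ell=I.$$

On level $\ell$ we work with coefficient vectors and with the skew-Hermitian matrix $K_\ell=\Phi_\ell\mathcal S\Phi_\ell^*$.

Two indices $a,a'$ whose levels differ by at most one are *close* if

$$|x_a-x_{a'}|\le M\max\{m_a,m_{a'}\},\qquad|\omega_a-\omega_{a'}|\le M/\min\{m_a,m_{a'}\}.\tag{2.4}$$

Suppose this holds with $m_a\ge m_{a'}$, and let $a'$ have level $\ell$. Then $m_a\le Mr_\ell(x_a)$, so (2.2) gives $r_\ell(x_{a'})\ge\frac12r_\ell(x_a)$, and (2.3) gives $m_{a'}\ge m_a/(6M)$. It follows that each index is close to at most $cM^{5d}$ indices.

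**2.2. The iteration.** For a cube $Q$, let $D_Q$ be the constant coefficient stencil matrix with the skew-Hermitian symbol

$$s_Q(\xi)=\tfrac12\sum_{|k|\le R}\big(\mathcal S_k(x_Q)e^{ik\cdot\xi}-\mathcal S_k(x_Q)^*e^{-ik\cdot\xi}\big).$$

If $Q$ has level $\ell<L$, let $\mathcal E_b(Q)$ be the set of Lemma 2.2 for $s_Q$ and $\alpha_\ell$. An index $(Q,\omega,j)$ of that level is *bad* if $\omega\in\mathcal E_{M/m_Q}(Q)$, and *good* otherwise. Good indices occur only when $m_Q\ge M$. Let $I^{\rm b}_\ell$ and $I^{\rm g}_\ell$ be the corresponding coordinate projections.

For $\ell<L$ we need four matrices. The first two are

$$\Pi_\ell=\Phi_\ell\Phi_\ell^*,\qquad T_\ell=\Phi_\ell\Phi_{\ell+1}^*.$$

The other two are defined by their columns. For $a=(Q,\omega,j)$,

$$F_\ell e_a=\begin{cases}\Phi_\ell D_Q\varphi_a,&m_Q>1,\\ \Phi_\ell\mathcal S\varphi_a,&m_Q=1,\end{cases}$$

$$P_\ell e_a=\begin{cases}\Phi_\ell(\alpha_\ell I+D_Q)^{-1}\varphi_a+\alpha_\ell^{-1}(I-\Pi_\ell)e_a,&a\text{ good},\\ 0,&a\text{ bad}.\end{cases}$$

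A tilde denotes a sparse version of one of these matrices. Its entries are zero at pairs that are not close, and have negligible error at close pairs. Lemma 4.3 shows how to compute them. Put $\tilde K_\ell=\frac12(\tilde F_\ell-\tilde F_\ell^*)$.

Approximate inverses $X_\ell$ of $\alpha_\ell I+K_\ell$ are now defined recursively. Let $X_L=\alpha_L^{-1}I$. For $\ell<L$, put

$$W_\ell=\tilde T_\ell X_{\ell+1}\tilde T_\ell^*+\alpha_{\ell+1}^{-1}(I-\tilde\Pi_\ell).\tag{2.5}$$

Let $Y_\ell$ be the matrix constructed in Lemma 2.1 from $K=\tilde K_\ell$, $W=W_\ell$, $\alpha=\alpha_\ell$, $\beta=\alpha_{\ell+1}$, and $\varepsilon=\frac18$. Finally, set

$$X_\ell=\tilde P_\ell I^{\rm g}_\ell+Y_\ell I^{\rm b}_\ell.\tag{2.6}$$

In words, the good part of a right-hand side is treated once, with frozen coefficients. The bad part is treated by $O(M\log M)$ calls to the next level. The matrices $X_\ell$, $W_\ell$, and $Y_\ell$ are never formed, and all vectors are stored in sparse form.

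## 3. Analysis of the iteration.

We first show that the entries discarded in section 2.2 do not matter.

**LEMMA 3.1.** *Let $\ell<L$.*

(i) *If $a=(Q,\omega,j)$ is good, the part of $(\alpha_\ell I+D_Q)^{-1}\varphi_a$ outside the ball $|x-x_Q|<Mm_Q/2$ has negligible norm.*

(ii) *Each of $\Pi_\ell,T_\ell,F_\ell,P_\ell$ differs from its sparse version by a matrix of negligible norm.*

*Proof.* Suppose $g$ is smooth, is supported in a cube of side $O(m)$, and satisfies $|\partial^\gamma g|\le c_\gamma m^{-|\gamma|}$. Repeated summation by parts gives

$$\Big|\sum_{x\in\mathbb Z^d}g(x)e^{-i\xi\cdot x}\Big|\le c_J\,m^d(1+m|\xi|)^{-J}\qquad(\xi\in\mathbb T^d).\tag{3.1}$$

To prove (i), write $m=m_Q$, move $x_Q$ to the origin, and regard $\varphi_a$ as a finitely supported function on $\mathbb Z^d$. By (3.1), its Fourier transform satisfies

$$\|\partial^\gamma\hat\varphi_a(\xi)\|\le c_{\gamma,J}\,m^{d/2+|\gamma|}(1+m|\xi-\omega|)^{-J}.\tag{3.2}$$

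Define $v$ on $\mathbb Z^d$ by $\hat v=(\alpha_\ell I+s_Q)^{-1}\hat\varphi_a$, and recall that $\alpha_\ell\ge1/n$. Where $|\xi-\omega|\le M/m$, Lemma 2.2(ii) bounds the derivatives of the first factor by $c_\gamma nm^{|\gamma|}$. Elsewhere they are at most $c_\gamma n^{|\gamma|+1}$, while the derivatives of the second factor are negligible by (3.2). Thus $\|\partial^\gamma\hat v\|\le c_\gamma n^{1+d/2}m^{|\gamma|}$ on all of $\mathbb T^d$. Integration by parts yields

$$\|v(x)\|\le c_J\,n^{1+d/2}(m/|x|)^J\qquad(x\ne0).\tag{3.3}$$

The sum of $\|v(x)\|$ over $|x|\ge Mm/2$ is therefore negligible. Since $(\alpha_\ell I+D_Q)^{-1}\varphi_a$ is the periodization of $v$, this proves (i).

To prove (ii), it suffices to show that the entry at a pair $a,a'$ violating (2.4) is negligible, because the matrices have order $O(N)$.

If the first inequality in (2.4) fails, the entries of $\Pi_\ell$, $T_\ell$, and $F_\ell$ vanish because the supports are disjoint. The entry of $P_\ell$ is negligible by (i).

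If the second inequality fails, then $m=\min\{m_a,m_{a'}\}>1$. The entries of $\Pi_\ell$, $T_\ell$, and $F_\ell$ are bounded combinations of sums (3.1), in which $g$ is a product of two possibly translated windows and $m|\xi|>M$. They are therefore negligible. For $P_\ell$, evaluate $\varphi_{a'}^*(\alpha_\ell I+D_Q)^{-1}\varphi_a$ by Parseval's identity. At each frequency one of the two packet transforms is negligible by (3.2), and the inverse symbol has norm at most $n$. □

Next we bound the effect of freezing the coefficients.

**LEMMA 3.2.** *For $\ell<L$,*

$$\|K_\ell-\tilde K_\ell\|\le c\,\alpha_\ell/M,\qquad\|(\alpha_\ell I+K_\ell)\tilde P_\ell I_\ell^{\rm g}-I^{\rm g}_\ell\|\le c/M.$$

*Proof.* Since $\mathcal S^*=-\mathcal S$, the coefficient of $D_Q$ at offset $k$ is $\frac12(\mathcal S_k(x_Q)+\mathcal S_k(x_Q-k))$. Let $m_Q>1$, so that $\operatorname{dist}(Q,\Sigma)\ge M^6m_Q$. If $v$ is supported within distance $t$ of $x_Q$, with $1\le t\le Mm_Q$, regularity gives

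$$\|(\mathcal S-D_Q)v\|\le c\,\delta t\,\|v\|.\tag{3.4}$$

Let $y$ be a coefficient vector of norm one. Let $y_Q$ be its part belonging to $Q$, and put $f_Q=\Phi_\ell^*y_Q$, so that $\sum\|f_Q\|^2\le1$. Then

$$(K_\ell-F_\ell)y=\Phi_\ell\sum_{m_Q>1}(\mathcal S-D_Q)f_Q.$$

The supports of the terms have bounded overlap, and (3.4) gives $\|K_\ell-F_\ell\|\le c\delta M^\ell$. Replacing $F_\ell$ by $\tilde F_\ell$ adds a negligible error, and taking the skew-Hermitian part does not increase the error. Since $\delta M^\ell=\alpha_\ell M^{-d-2}\ge1/n$, the first bound follows.

Now let $y$ be supported on good indices, and put $v_Q=(\alpha_\ell I+D_Q)^{-1}f_Q$. From $K_\ell\Phi_\ell=\Phi_\ell\mathcal S$ and $K_\ell(I-\Pi_\ell)=O$ we obtain

$$(\alpha_\ell I+K_\ell)P_\ell y-y=\Phi_\ell\sum_Q(\mathcal S-D_Q)v_Q.$$

By Lemma 3.1(i), each $v_Q$ may be cut off to the ball of radius $Mm_Q/2$ about $x_Q$ at negligible cost. The term for $Q$ then has norm at most $c\delta M^{\ell+1}\|f_Q\|/\alpha_\ell$, by (3.4). Terms whose supports meet belong to disjoint cubes of comparable size, so each node lies in at most $cM^d$ supports. The sum therefore has norm at most

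$$cM^{d/2}\,\delta M^{\ell+1}/\alpha_\ell\le c/M.$$

Replacing $P_\ell$ by $\tilde P_\ell$ adds a negligible error. □

**THEOREM 3.3.** *For $0\le\ell\le L$ we have $\|I-(\alpha_\ell I+K_\ell)X_\ell\|\le\frac14$.*

*Proof.* For $\ell=L$ the left side is at most $\Theta/\alpha_L\le\frac14$. Suppose the claim holds for $\ell+1$. Write $\beta=\alpha_{\ell+1}$ and $E=I-(\beta I+K_{\ell+1})X_{\ell+1}$, so that $\|X_{\ell+1}\|\le5/(4\beta)$. The identities $K_\ell T_\ell=T_\ell K_{\ell+1}$ and $T_\ell T_\ell^*=\Pi_\ell$ give

$$(\beta I+K_\ell)\big[T_\ell X_{\ell+1}T_\ell^*+\beta^{-1}(I-\Pi_\ell)\big]=I-T_\ell ET_\ell^*.$$

The matrix in brackets has norm $O(1/\beta)$ and differs negligibly from $W_\ell$. By Lemma 3.2,

$$\|I-(\beta I+\tilde K_\ell)W_\ell\|\le\tfrac14+c/M\le\tfrac12.$$

Lemma 2.1 now gives $\|I-(\alpha_\ell I+\tilde K_\ell)Y_\ell\|\le\frac18$, and hence $\|Y_\ell\|\le9/(8\alpha_\ell)$. Using Lemma 3.2 again, we get $\|I-(\alpha_\ell I+K_\ell)Y_\ell\|\le\frac18+c/M$. The good part of (2.6) contributes a further $c/M$, and the total is at most $\frac14$. □

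## 4. Operation count.

Level $\ell$ is called about $M^\ell$ times. We show that each call touches only about $N/M^\ell$ coefficients, up to a factor that does not accumulate over the levels.

A *chain* is a sequence of indices, each close to the next. Define the *active set* $Z_\ell$ to consist of the indices $a$ of level $\ell$ with the following property. For some $j$ with $\ell\le j<L$, there is a chain from a bad index of level $j$ to $a$ that has at most $(j-\ell+1)M^2$ steps and uses only the levels $\ell,\dots,j+1$. Thus $Z_L$ is empty. These sets do not depend on the right-hand side and are needed only in the analysis.

**LEMMA 4.1.** *Every level $\ell$ vector formed in applying $Y_\ell I_\ell^{\rm b}$ is supported in $Z_\ell$. Every index in the support of $X_\ell y$ either lies in $Z_\ell$ or is close to an index in the support of $y$.*

*Proof.* The second assertion is clear for $\ell=L$. Assume it for $\ell+1$. A product with $\tilde K_\ell$ extends a support by at most one step. By (2.5) and the induction hypothesis, each index in the support of $W_\ell y$ is reached either from the support of $y$ in at most three steps, or from $Z_{\ell+1}$ in one step. These steps use only the levels $\ell$ and $\ell+1$.

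The input of $Y_\ell$ is supported on bad indices of level $\ell$, and its application involves $O(M\log M)\le M^2/3$ products. Hence every level $\ell$ index that occurs is reached in at most $M^2$ such steps from a bad index of level $\ell$ or from $Z_{\ell+1}$. In both cases it belongs to $Z_\ell$. The second assertion for $\ell$ follows from (2.6). □

**LEMMA 4.2.** *The active sets satisfy $\#Z_\ell\le M^{O(1)}NM^{-\ell}$.*

*Proof.* Fix a cube $Q$ of level $\ell$ and a level $j\ge\ell$. Consider a chain $a_0,\dots,a_k$ as in the definition of $Z_\ell$, starting at a bad index in a cube $Q_0$ of level $j$ and ending at an index belonging to $Q$. Then $k\le LM^2$. Write $x_i,m_i,\omega_i$ for the data of $a_i$.

All levels in the chain are at most $j+1$, so $m_i\le Mr_j(x_i)$. By (2.4),

$$|x_{i+1}-x_i|\le M^2\max\{r_j(x_i),r_j(x_{i+1})\}.$$

By (2.2), the smaller of these two values of $r_j$ is at least $1-M^{-4}$ times the larger. Since $(1-M^{-4})^{LM^2}\ge\frac12$, all values $r_j(x_i)$ lie within a factor of two of $r_j(x_Q)$. Consequently

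$$|x_0-x_Q|\le M^5r_j(x_Q),\qquad\tfrac16r_j(x_Q)\le m_{Q_0}\le2r_j(x_Q).$$

For given $Q$ and $j$, this leaves at most $cM^{5d}$ possible cubes $Q_0$.

All levels in the chain are also at least $\ell$, and $r_\ell=\min\{M^\ell,r_j\}$. Hence

$$m_i\ge\tfrac13r_\ell(x_i)\ge\tfrac16r_\ell(x_Q)\ge\tfrac16m_Q.$$

Put $b=M^4/m_Q$. By (2.4), $|\omega_k-\omega_0|\le6LM^3/m_Q\le b$. Since $a_0$ is bad and $M/m_0\le b$, we also have $\omega_0\in\mathcal E_b(Q_0)$.

The cell of the frequency lattice $(\pi/m_Q)\mathbb Z^d$ centered at $\omega_k$ thus lies within distance $2b$ of a point of $\mathcal E_{2b}(Q_0)$. By Lemma 2.2(i), each $Q_0$ accounts for at most $cb\,m_Q^d=cM^4m_Q^{d-1}$ frequencies $\omega_k$. Summing over $Q_0$, $j$, and $Q$, and using (2.3), we obtain

$$\#Z_\ell\le M^{O(1)}\sum_Qm_Q^{d-1}\le M^{O(1)}\sum_{x\in G}\frac1{r_\ell(x)}.$$

Finally, $1/r_\ell(x)\le M^{-\ell}+\min\{1,M^6/\operatorname{dist}(x,\Sigma)\}$. In the sum of the second term, the nodes at distance less than $M^6$ from $\Sigma$ contribute at most $\delta M^6N$. Each of the $O(\log n)$ further dyadic ranges of distances contributes at most $2\delta M^6N$. Since $\delta\le M^{-\ell}$ by (2.1), the lemma follows. □

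The sparse matrices are obtained by the probing technique of [12].

**LEMMA 4.3.** *The cubes, the bad indices, and all the matrices $\tilde\Pi_\ell,\tilde T_\ell,\tilde F_\ell,\tilde P_\ell$ can be computed in $M^{O(1)}N$ operations.*

*Proof.* Breadth-first search gives the distances to $\Sigma$. The cubes and the lists of close indices are then read off the dyadic tree. Each index is classified in $O(1)$ operations.

Products of $\Phi_\ell$ and $\Phi_\ell^*$ with full vectors cost $O(N\log N)$, using an FFT for each cube. The same is then true of $\Pi_\ell$, $T_\ell$, and $F_\ell$. To apply $P_\ell$, solve the constant coefficient problem for each $Q$ by FFT on a periodic cube of side $2Mm_Q$ around $x_Q$. This cube fits in $G$ by (2.1), and the error is negligible by (3.3). The total cost is $O(M^dN\log N)$.

Color the columns of each matrix greedily, so that two columns close to a common row receive different colors. This needs $M^{O(1)}$ colors. Multiply the matrix by the indicator vector of each color. By Lemma 3.1(ii), if $a'$ is close to $a$, component $a'$ of the product for the color of $a$ equals the entry $(a',a)$ up to a negligible error. □

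*Proof of Theorem* 1.1. Consider one application of $X_0$. The input of a call to $X_\ell$ has $O(N)$ nonzeros if $\ell=0$. If $\ell\ge1$, it is supported on indices close to $Z_{\ell-1}$, by Lemma 4.1. The sparse matrices have $M^{O(1)}$ entries in each row and column. By Lemmas 4.1 and 4.2, the call costs $M^{O(1)}NM^{-\ell}$ operations, including the sorting of index lists but excluding its own recursive calls.

There are at most $(cM\log M)^\ell$ calls on level $\ell$. Since $L\le1/\theta$, the total cost is

$$\sum_{\ell=0}^L(cM\log M)^\ell\,M^{O(1)}NM^{-\ell}\le(L+1)(c\log M)^LM^{O(1)}N\le M^{O(1)}N.$$

Put $W=\Phi_0^*X_0\Phi_0$, or $W=\alpha_0^{-1}I$ if $L=0$. Because $\mathcal S\Phi_0^*=\Phi_0^*K_0$, Theorem 3.3 gives $\|I-(\alpha_0I+\mathcal S)W\|\le\frac14$. Together with Lemma 4.3, this shows that $W$ can be set up and applied in $M^{O(1)}N$ operations.

Now let $\alpha$ be given. If $\delta/\alpha>N^2$, dense elimination meets the claimed bound. If $\alpha>\delta M^{d+2}$, carry out the construction with $\delta$ increased to $\alpha M^{-d-2}$, which preserves regularity and makes $\alpha_0=\alpha$. In all cases not handled by elimination we thus have

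$$1\le\alpha_0/\alpha\le M^{d+2}(1+\delta/\alpha),\qquad\log(2\alpha_0/\alpha)=O(\log N),$$

with the original $\delta$. Lemma 2.1, applied with $K=\mathcal S$ and $\beta=\alpha_0$, yields the required residual in $M^{O(1)}N(1+\delta/\alpha)\log(2/\varepsilon)$ operations. The exponent of $M$ does not depend on $\theta$. We may therefore choose $\theta$ so that $M^{O(1)}\le cN^\eta$. □

*Proof of Theorem* 1.2. The matrix

$$\mathcal S=\begin{bmatrix}O&\mathcal A\\-\mathcal A^*&O\end{bmatrix}$$

is a skew-Hermitian stencil matrix with block size $2q$. It is $(R+1)\delta$-regular once $\Sigma$ is enlarged by distance $R$. Its smallest nonzero singular value is $\sigma$, and $(\mathbf b,0)$ lies in its range.

Let $\mathbf r$ be in the range of $\mathcal S$ and let $\alpha\le\sigma/4$. By Theorem 1.1, compute $\mathbf z$ with $(\alpha I+\mathcal S)\mathbf z=\mathbf r-\mathbf e$ and $\|\mathbf e\|\le\frac18\|\mathbf r\|$. Since $\mathcal S$ is normal, $\|(\alpha I+\mathcal S)^{-1}\mathbf r\|\le\|\mathbf r\|/\sigma$. Therefore

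$$\|\mathbf r-\mathcal S\mathbf z\|=\|\mathbf e+\alpha\mathbf z\|\le2\|\mathbf e\|+(\alpha/\sigma)\|\mathbf r\|\le\tfrac12\|\mathbf r\|.$$

The new residual is again in the range. Starting from $(\mathbf b,0)$, we need $\lceil\log_2(1/\varepsilon)\rceil$ such corrections, and we take for $\mathbf x$ the second block of their sum.

If $\sigma$ is unknown, begin with $\alpha=\delta$. Whenever a correction fails to halve the residual, discard it and halve $\alpha$. Then $\alpha$ never falls below $\min\{\delta,\sigma/8\}$, and the costs of the discarded corrections are bounded by a geometric series. □

**REMARK 4.1.** If $\mathcal A_0$ is any stencil matrix with coefficients of norm at most one, then $\frac12\delta\mathcal A_0$ is $\delta$-regular. Hence a better power of $\delta/\sigma$ in Theorem 1.2, even for $\delta=h$ alone, would improve the dependence on the condition number for stencil matrices with completely arbitrary coefficients.

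## 5. Application to saddle point problems.

We say that a family of stencil matrices, indexed by $h$ and possibly by other parameters, has *order $k$* if there is a constant $c$ such that $h^k/c$ times each member is $ch$-regular. Rectangular blocks are padded with zeros. This property is preserved by sums, transposition, assembly into block matrices, and multiplication by bounded scalars or by diagonal matrices of order zero.

We use the finite difference normalization, in which finite element matrices are divided by $h^d$. On the grids described in section 1, mass matrices then have order zero. Discrete gradients, divergences, and convection operators with piecewise Lipschitz coefficients have order one.

**5.1. The inner solve for the steady Oseen equations.** In [3], problem (1.1) is first scaled symmetrically by its diagonal, with zero entries replaced by one. For the Oseen equations the velocity part of this diagonal has size $\nu/h^2$. The size $\tau$ of the pressure part depends on the stabilization.

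**COROLLARY 5.1.** *Let $S$ and $B$ in* (1.2) *have order one. Let $\mathcal F=\operatorname{diag}(\nu h^{-2}\Lambda_1,\tau\Lambda_2)$, where $\nu>0$, $\tau\ge1$, and the $\Lambda_i$ are positive diagonal matrices such that $\Lambda_i^{-1/2}$ has order zero. For every $\eta>0$, a system with matrix $\alpha I+\mathcal F^{-1/2}\mathcal S\mathcal F^{-1/2}$ can be solved to relative residual $\varepsilon$ in*

$$O\Big(N^{1+\eta}\Big(1+\frac{1+h^2/\nu}{\alpha}\Big)\log\frac2\varepsilon\Big)$$

*operations, with a constant independent of $h,\nu,\tau,\alpha$, and $\varepsilon$.*

*Proof.* Apart from factors of order zero, the scaling multiplies $S$ by $h^2/\nu$ and $B$ by $h/\sqrt{\nu\tau}$. Both numbers are at most $\chi=1+h^2/\nu$. After multiplication by $h/(c\chi)$, the system has an $O(h)$-regular skew-symmetric part and shift $h\alpha/(c\chi)$. Now apply Theorem 1.1. □

For fixed $\alpha$ and all $\nu\ge h^2$, the second half-step can thus be performed in almost linear time to any accuracy polynomial in $1/N$. This range includes cell Reynolds numbers $h/\nu$ as large as $1/h$, whereas the Lanczos bound grows at least in proportion to $h/\nu$.

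This answers the question of [3] only in part. The corollary concerns the cost of the inner solve, not the number of outer iterations, and its bound grows like $h^2/\nu$ for smaller viscosities.

**5.2. Stable saddle point systems.** When (1.1) is uniformly stable, Theorem 1.2 solves the whole problem. A second order term $E^TE$ in $A$ is accommodated by an auxiliary unknown.

**COROLLARY 5.2.** *Let $A=A_0+E^TE$, where $A_0,E,B,C$ are real and have order one. Assume that $A_0+A_0^T$ and $C=C^T$ are positive semidefinite, and that for a constant $c_0$,*

(i) *$\|u\|^2\le c_0\,u^TAu$ for all $u$;*

(ii) *for each $p$ orthogonal to $\mathcal N(B^T)\cap\mathcal N(C)$ there is a $v$ with*

$$\|v\|+\|Ev\|+\|A_0^Tv\|\le c_0\|p\|,\qquad p^TBv+c_0\,p^TCp\ge\|p\|^2.$$

*Then, for every $\eta>0$, a consistent system* (1.1) *can be solved to relative residual $\varepsilon$ in $O(N^{1+\eta}\log(2/\varepsilon))$ operations.*

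*Proof.* With $y=Eu$, problem (1.1) is equivalent to a system for $\mathbf x=(u,y,p)$ with right-hand side $(f,0,-g)$ and the order one matrix

$$\mathcal K=\begin{bmatrix}A_0&E^T&B^T\\-E&I&O\\-B&O&C\end{bmatrix}.$$

The vectors $(0,0,p)$ with $p\in\mathcal N(B^T)\cap\mathcal N(C)$ lie in the null space of $\mathcal K$. Let $\mathbf x$ be orthogonal to them. Put $\mathbf b=\mathcal K\mathbf x=(b_1,b_2,b_3)$ and $t=\|\mathbf b\|\,\|\mathbf x\|$. Then

$$u^TA_0u+\|y\|^2+p^TCp=\mathbf x^T\mathbf b\le t.$$

Since $Eu=y-b_2$, assumption (i) gives $\|u\|^2\le2c_0(t+\|\mathbf b\|^2)$. Multiplying the first block equation by the vector $v$ from (ii) gives

$$\|p\|^2\le c_0\|p\|\big(\|\mathbf b\|+\|u\|+\|y\|\big)+c_0t.$$

Together these bounds imply $\|\mathbf x\|^2\le c(t+\|\mathbf b\|^2)$, and hence $\|\mathbf x\|\le c\|\mathbf b\|$. The nonzero singular values of $\mathcal K$ are therefore bounded below by a positive constant.

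Theorem 1.2 now applies to a constant multiple of $h\mathcal K$, with $\delta/\sigma=O(1)$. A residual $(\rho_1,\rho_2,\rho_3)$ for $\mathcal K$ corresponds to the residual $(\rho_1-E^T\rho_2,\rho_3)$ for (1.1). Since $\|E\|=O(1/h)$, it suffices to use a tolerance of order $h\varepsilon$. The additional logarithm is absorbed by starting from a smaller $\eta$. □

For mixed discretizations of $-\nabla\cdot(K\nabla p)=g$ with a uniformly positive definite, piecewise Lipschitz tensor $K$, take $E=O$. Assumption (ii) then follows from the usual inf-sup condition.

For the Oseen equations with a Lipschitz wind and a fixed positive reaction coefficient, let $A_0$ contain the reaction and the skew-symmetric convection term, and let $E$ be $\sqrt\nu$ times the discrete gradient. For $0\le\nu\le1$, both $\|Ev\|$ and $\|A_0^Tv\|$ are bounded by a constant times the discrete $H^1$ norm of $v$. Assumption (ii) then follows from the inf-sup condition for the Stokes problem, or from its stabilized form with a fixed stabilization parameter; see [16]. For such discretizations on uniform grids the cost is almost linear uniformly in $\nu\in[0,1]$.

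## 6. Conclusions and future work.

We have shown that on a uniform grid with piecewise Lipschitz coefficients, the work per unknown for a shifted skew-symmetric solve is governed by $h/\alpha$ rather than $1/\alpha$, up to a factor $N^\eta$. The proof uses only the boundedness and the bounded degree of the inverse symbol. This is why it applies to the everywhere singular symbols of saddle point problems and, through a skew-symmetric embedding, to every stencil matrix with such coefficients.

The results are complexity bounds in exact arithmetic. The constants grow rapidly as $\eta\to0$, the method has not been implemented, and we do not claim that it is competitive at present problem sizes. A practical version would need much smaller neighborhoods than (2.4) and an analysis of rounding errors. Unstructured meshes are not covered. For the steady Oseen equations with $\nu\ll h^2$, it remains open whether the inner solve can be performed in almost linear time.

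## REFERENCES

[1] Y. Augenstein, *Maxwell's equations are universal for sparse linear algebra*, preprint, arXiv:2610.38913, 2026.

[2] Z.-Z. Bai, G. H. Golub, and M. K. Ng, *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 603–626.

[3] M. Benzi and G. H. Golub, *A preconditioner for generalized saddle point problems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 20–41.

[4] A. Brandt and I. Livshits, *Wave-ray multigrid method for standing wave equations*, Electron. Trans. Numer. Anal., 6 (1997), pp. 162–181.

[5] E. Candès, L. Demanet, and L. Ying, *A fast butterfly algorithm for the computation of Fourier integral operators*, Multiscale Model. Simul., 7 (2009), pp. 1727–1750.

[6] T. Chaumont-Frelet, V. Dolean, and M. Ingremeau, *Efficient approximation of high-frequency Helmholtz solutions by Gaussian coherent states*, preprint, arXiv:2208.04851, 2022.

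[7] T. Chaumont-Frelet, M. Ingremeau, and F. Proust, *An efficient Galerkin method for high-frequency scattering problems using Wilson bases*, preprint, arXiv:2607.19950, 2026.

[8] L. Chen and J. Wei, *Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations*, preprint, arXiv:2303.09009, 2023.

[9] P. Concus and G. H. Golub, *Use of fast direct methods for the efficient numerical solution of nonseparable elliptic equations*, SIAM J. Numer. Anal., 10 (1973), pp. 1103–1120.

[10] P. Concus and G. H. Golub, *A generalized conjugate gradient method for nonsymmetric systems of linear equations*, in Computing Methods in Applied Sciences and Engineering, Lecture Notes in Econom. and Math. Systems 134, Springer-Verlag, Berlin, 1976, pp. 56–65.

[11] C. J. Cotter, J. Hope-Collins, and K. Knook, *Shifted HSS solvers for the indefinite Helmholtz equation*, preprint, arXiv:2506.18694, 2025.

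[12] A. R. Curtis, M. J. D. Powell, and J. K. Reid, *On the estimation of sparse Jacobian matrices*, J. Inst. Math. Appl., 13 (1974), pp. 117–119.

[13] L. Demanet and L. Ying, *Wave atoms and time upscaling of wave equations*, Numer. Math., 113 (2009), pp. 1–71.

[14] L. Demanet and L. Ying, *Fast wave computation via Fourier integral operators*, Math. Comp., 81 (2012), pp. 1455–1486.

[15] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, preprint, arXiv:2602.04842, 2026.

[16] H. C. Elman, D. J. Silvester, and A. J. Wathen, *Finite Elements and Fast Iterative Solvers*, 2nd ed., Oxford University Press, Oxford, 2014.

[17] B. Engquist and L. Ying, *Sweeping preconditioner for the Helmholtz equation: Moving perfectly matched layers*, Multiscale Model. Simul., 9 (2011), pp. 686–710.

[18] K. O. Friedrichs, *Symmetric positive linear differential equations*, Comm. Pure Appl. Math., 11 (1958), pp. 333–418.

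[19] A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973), pp. 345–363.

[20] L. Hörmander, *The Analysis of Linear Partial Differential Operators II*, Springer-Verlag, Berlin, 1983.

[21] R. Kyng and P. Zhang, *Hardness results for structured linear systems*, in Proceedings of the 58th IEEE Symposium on Foundations of Computer Science, 2017, pp. 684–695.

[22] D. A. Spielman and S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 835–885.

[23] C. C. Stolk, *A fast method for linear waves based on geometrical optics*, SIAM J. Numer. Anal., 47 (2009), pp. 1168–1194.

[24] O. Widlund, *A Lanczos method for a class of nonsymmetric systems of linear equations*, SIAM J. Numer. Anal., 15 (1978), pp. 801–812.
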